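# Binary Hypothesis Testing at the Omniscient Error Exponent in Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine when a test that knows only the symmetry of the noise can attain the Bayesian error exponent of the omniscient likelihood ratio test, and how much training it needs. The hypotheses are two known affine images of a noise vector whose unknown density is invariant under a given group. The answer is governed by one operator. The omniscient exponent is attainable on an open set of densities if and only if this operator is self-adjoint and the ratio of training to test samples reaches an explicit critical value at every density in the set. No training is needed if and only if the operator is positive semidefinite. For classifying two $r$-dimensional signal subspaces from elliptical data on $p\ge 2r$ sensors, training can be dispensed with, for all density generators and all pairs of subspaces, exactly when $p\ge 3r$. For two deterministic signals in spherical noise it never can, but the critical ratio at low signal-to-noise ratio is a Bessel function constant that is exponentially small in $p$. For the latter problem we also find the exact minimax exponent below the critical ratio, over an explicit range of signal strengths.

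## I. Introduction

When both distributions of a binary testing problem are known, the likelihood ratio test (LRT) minimizes the probability of error, which decays at the exponential rate given by the Chernoff information [2]. In array processing the noise is often known only to be spherical or elliptical, with an arbitrary and possibly heavy-tailed radial distribution [3]. The LRT is then an *omniscient* benchmark that cannot be implemented.

Halay, Todros and Hero [1] approach this benchmark with the measure-transformed Gaussian quasi LRT (MT-GQLRT), which reweights the data by a function tuned on training sequences. Their simulations narrow the gap considerably, and they note that the best weighting depends on the unknown likelihoods. This raises three questions. Can any test close the gap? How much training does that take? How much is lost without training?

Earlier theory answers related questions. Against local alternatives, a symmetric location [4]–[6] or a suitably normalized elliptical shape [7] can be treated without knowing the density and without loss. Finite-sample results for scalar location match the known-density benchmark up to constant or logarithmic factors, under shape constraints [8], [9]. Neither kind of result determines error exponents for fixed hypotheses. For fixed hypotheses, Feder and Merhav [10] introduced the competitive minimax criterion and the universally achievable fraction of the optimal exponent. Training sequences are studied in [11], [12]. Closest to our second question, Boroumand and Guillén i Fàbregas [13] consider a finite alphabet with a known null distribution. Their classifier reaches the optimal exponents above a finite training ratio, for which they give upper and lower bounds.

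In this paper, the three questions are answered for all invariant noise densities, with no moment or smoothness conditions. The converse results apply to all tests, including the MT-GQLRT.

1) We give a necessary and sufficient condition for attaining the omniscient exponent on an open set of densities (Theorem 1). Without training, a test can be optimal either at all densities or on no open set.

2) For two $r$-dimensional signal subspaces and elliptical data, one training-free test is optimal for every density generator when $p\ge3r$. The factor three is sharp (Theorem 3).

3) For the classification problem of [1, Sec. VI-B], optimality at all densities with Chernoff information at most $E$ is possible if and only if the training ratio is at least $me^{2E}$. Here $-m$ is the minimum of a normalized Bessel function, and $E\le\log\frac{3}{2-m}$. In the same range we find the exact minimax exponent for every training ratio (Theorem 4).

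Several tools are borrowed. Dividing a likelihood by the error probability it is supposed to achieve is the idea of [10]. Combining tests between convex sets is due to Le Cam and Birgé [14], [15]. The role of positivity was suggested by the theory of Sinkhorn divergences [16]. The grouping in threes behind Theorem 3 imitates a classical complete monotonicity argument (see [17]). The constant $m$ also appears in bounds for distance-avoiding sets [18].

Section II states the problem and Section III introduces the operator. Section IV contains the general results and an implementation by convex optimization. Section V treats the two classification problems, and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries

In this section, we set up the testing problem and recall the benchmark.

### A. Problem formulation

Let $G$ be a closed subgroup of the unitary group $U(p)$. A function or set on $\mathbb C^p$ is *invariant* if $G$ leaves it unchanged. Let $\mathcal F$ be the set of all invariant probability densities, with the $L^1$ topology. Spherical noise corresponds to $G=U(p)$. The hypotheses are

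$$H_k:\quad \mathbf X_n=\mathbf a_k+\mathbf A_k\mathbf W_n,\qquad n=1,\dots,N,\quad k=0,1, \tag{1}$$

with fixed positive priors. The vectors $\mathbf a_k$ and the invertible matrices $\mathbf A_k$ are known. The $\mathbf W_n$ are i.i.d. with unknown density $f\in\mathcal F$.

We also observe $M=\lceil\alpha N\rceil$ independent training samples from $f$, where $\alpha\ge0$ is the *training ratio*. A labelled sample from either hypothesis is equivalent to one such sample.

A *test* is a sequence of possibly randomized decision rules that do not depend on $f$. If $P_e(N,f)$ is its probability of error, its exponent at $f$ is

$$e(f)\triangleq\liminf_{N\to\infty}-\frac1N\log P_e(N,f).$$

After an affine change of coordinates, $\mathbf X_n=\mathbf W_n$ under $H_0$ and $\mathbf X_n=\theta\mathbf W_n$ under $H_1$, where $\theta$ is an affine map with Jacobian $J$. For any function $u$ write $\tilde u\triangleq u\circ\theta^{-1}$. The two densities are then $f_0=f$ and $f_1=\tilde f/J$. We assume that

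$$\theta^{-1}z_*\notin Gz_*\quad\text{for some }z_*\in\mathbb C^p, \tag{2}$$

since otherwise the hypotheses coincide for every $f$.

### B. The omniscient likelihood ratio test

The LRT that knows $f$ has exponent [2]

$$C(f)\triangleq-\log\inf_{0<s<1}\int f_0^sf_1^{1-s}.$$

Hence $e(f)\le C(f)$ for every test. We call a test *optimal at $f$* if $e(f)=C(f)$, and optimal on a set if it is optimal at each of its members.

## III. The Overlap Operator

In this section, we define the quantities that appear in the results. Let $\mathcal H$ be the Hilbert space of real invariant functions in $L^2(\mathbb C^p)$, and let $\mathcal A$ be its set of non-negative unit vectors. The map $f\mapsto\sqrt f$ is a homeomorphism of $\mathcal F$ onto $\mathcal A$.

### A. Reversibility

**Definition 1.** *The overlap operator is the contraction $T$ on $\mathcal H$ defined by*
$$\langle x,Ty\rangle=J^{-1/2}\int x\,\tilde y .$$
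*The problem is reversible if $T=T^*$. In that case, $m\in[0,1]$ denotes the least non-negative number with $T+mI\succeq0$.*

Thus $\langle\sqrt f,T\sqrt g\rangle=\int\sqrt{f_0g_1}$. It measures how easily $H_0$ with noise $f$ is confused with $H_1$ with a *different* noise $g$.

In a reversible problem, the volumes $|S\cap\theta S'|$ and $|S'\cap\theta S|$ agree for all bounded invariant sets $S,S'$. Letting $S'$ increase to $\mathbb C^p$ gives $J=1$. Uniqueness of $\sigma$-finite measures then gives

$$\int\Upsilon(u,\tilde u)=\int\Upsilon(\tilde u,u) \tag{3}$$

for every invariant vector-valued $u$ and Borel $\Upsilon$ for which either side exists. The convex function $s\mapsto\int f_0^sf_1^{1-s}$ is therefore symmetric about $1/2$, and

$$C(f)=-\log B(\sqrt f),\qquad B(x)\triangleq\langle x,Tx\rangle .$$

### B. The critical training ratio

**Definition 2.** *In a reversible problem, for $x=\sqrt f\in\mathcal A$ and $w\in\mathcal H$, let*
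$$q_x(w)\triangleq\langle w,Tx\rangle^2-B(x)\langle w,Tw\rangle,\qquad \gamma(x)\triangleq\sup_{\|w\|\le1}q_x(w).$$
*The critical training ratio of $f$ is $\alpha_c(f)\triangleq\gamma(x)/B(x)^2\in[0,\infty]$.*

**Proposition 1** (Cauchy–Schwarz inequality with a defect)**.** *In a reversible problem, $\alpha_c$ is well defined and continuous, and $mB(x)\le\gamma(x)\le m$. In particular,*
$$me^{C(f)}\le\alpha_c(f)\le me^{2C(f)}. \tag{4}$$
*Moreover, for all $x,y\in\mathcal A$,*
$$\langle x,Ty\rangle^2\le B(x)B(y)+\min\{\gamma(x),\gamma(y)\}\,\big(1-\langle x,y\rangle^2\big). \tag{5}$$
*[Proved in Appendix B]*

## IV. Attaining the Omniscient Exponent

In this section, we turn inequalities such as (5) into tests, show that the resulting training requirement is exact, and bound the loss when it is not met.

### A. Admissible penalties

**Definition 3.** *A continuous function $\Phi:\mathcal A\to(0,\infty)$ is an admissible penalty for the ratio $\alpha$ if, for some $c\in(0,1]$ and all $x,y\in\mathcal A$,*
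$$\langle x,Ty\rangle\,\max\{\langle x,y\rangle,c\}^{\alpha}\le\sqrt{\Phi(x)\Phi(y)}. \tag{6}$$

**Proposition 2** (Achievability)**.** *For every admissible penalty there is a test with $e(f)\ge-\log\Phi(\sqrt f)$ for all $f\in\mathcal F$. [Proved in Appendix C]*

### B. The exact condition

**Theorem 1** (Exact training requirement)**.** *Fix $\alpha\in[0,\infty)$.*

*a) If the problem is reversible, one test is optimal at every $f$ with $\alpha_c(f)\le\alpha$.*

*b) If some test is optimal on a non-empty open set $\mathcal U\subseteq\mathcal F$, then the problem is reversible and $\alpha_c(f)\le\alpha$ for every $f\in\mathcal U$.*

*[Proved in Appendix D]*

Part b) has to concern a set of densities, because the LRT designed for a single $f$ is optimal at that $f$. Combining the theorem with (4) gives the following.

**Corollary 1** (Training-free optimality)**.** *For $\alpha=0$ the following are equivalent: some test is optimal on a non-empty open set; some test is optimal on all of $\mathcal F$; $T$ is self-adjoint and positive semidefinite.*

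### C. Performance below the critical ratio

For $E>0$ define the minimax exponent

$$e^*(\alpha,E)\triangleq\sup_{\text{tests}}\ \inf\{e(f):C(f)\ge E\}.$$

For $0<b\le1$, with the convention $0^0=1$, let

$$\varrho(b)\triangleq\max\Big\{(b+mt)(1-t)^\alpha:\ 0\le t\le\min(1,t_b)\Big\},\qquad t_b\triangleq\frac{2(1-b)}{1+m}. \tag{7}$$

**Theorem 2** (Guaranteed exponents)**.** *In a reversible problem, $e^*(\alpha,E)\ge-\log\varrho(e^{-E})$. Moreover, one training-free test satisfies*
$$e(f)\ge-\log\frac{2m+(1-m)e^{-C(f)}}{1+m}\qquad\text{for all }f\in\mathcal F. \tag{8}$$
*[Proved in Appendix E]*

Theorem 4 below shows that both bounds are sharp.

### D. Implementation

The test in Proposition 2 covers every density but is not explicit. For spherical noise in a reversible problem, the following test can be used instead.

1) Set $R=\log N$. Replace each test or training sample of norm greater than $R$ by an independent uniform point of the ball $\mathbb B_R=\{\|z\|\le R\}$.

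2) Divide the smallest centered ball containing $\mathbb B_R\cup\theta^{-1}\mathbb B_R$ into $L=\lceil\sqrt N\rceil$ shells $S_j$ of equal width.

3) Let $n_{0j}$ count the training samples and the points $\mathbf X_n$ in $S_j$. Let $n_{1j}$ count the training samples and the points $\theta^{-1}\mathbf X_n$ in $S_j$.

4) Maximizing over step functions $x=\sum_jx_j|S_j|^{-1/2}1_{S_j}\in\mathcal A$, compute
$$\log\Lambda_k=\max_x\Big\{\sum_jn_{kj}\log\frac{x_j^2}{|S_j|}-N\log\Phi(x)\Big\},\qquad k=0,1. \tag{9}$$
Decide $H_1$ if and only if $\Lambda_1>\Lambda_0$.

**Proposition 3** (Explicit test)**.** *If $\Phi$ is admissible, this test has $e(f)\ge-\log\Phi(\sqrt f)$ for every bounded spherical density that is non-increasing in $\|z\|$. [Proved in Appendix F]*

Two convenient admissible penalties are

$$\Phi_0=\frac{2m+(1-m)B}{1+m}\quad(\alpha=0),\qquad \Phi_\alpha=\max\{B,\sqrt{m/\alpha}\}\quad(\alpha>0). \tag{10}$$

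The first gives (8). The second gives optimality whenever $\alpha\ge me^{2C(f)}$.

On step functions, $B(x)=\mathbf x^T\mathbf K\mathbf x$ with $K_{ij}=|S_i\cap\theta S_j|/\sqrt{|S_i||S_j|}\ge0$. Hence, for the penalties (10), substituting $\mathbf x/\|\mathbf x\|$ in (9) gives an unconstrained concave maximization in the variables $\log x_j$.

When $m=\alpha=0$, the optimality conditions are the Sinkhorn scaling equations $x_j(\mathbf K\mathbf x)_j\propto n_{kj}$. In the language of [1], the observed shell frequencies are matched by a *measure transform* of the fitted model $f=x^2$, namely the density proportional to $\sqrt{f_0f_1}$.

## V. Examples

In this section, we diagonalize $T$ for random and for deterministic signal classification.

### A. Random signal classification

Let $G=U(p)$, $\mathbf a_k=\mathbf 0$ and $\mathbf A_k=\boldsymbol\Sigma_k^{1/2}$, with $\boldsymbol\Sigma_0\ne\boldsymbol\Sigma_1$. The data are elliptical, with one of two scatter matrices and an unknown density generator [3]. The main case is

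$$\boldsymbol\Sigma_k=\mathbf I+\rho\,\mathbf P_k, \tag{11}$$

where $\mathbf P_0,\mathbf P_1$ are the orthogonal projections onto two $r$-dimensional signal subspaces and $\rho>0$ is the signal-to-noise ratio (SNR).

**Theorem 3** (Three sensors per signal dimension)**.** *Let $n_1$ be the multiplicity of $1$ as an eigenvalue of $\boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma_1$.*

*a) The problem is reversible if and only if these eigenvalues, counted with multiplicity, are invariant under $\lambda\mapsto1/\lambda$.*

*b) In the reversible case, $T\succeq0$ if $n_1\ge p/3$, and $T\not\succeq0$ if another eigenvalue has multiplicity greater than $n_1$.*

*c) In model (11) with $p\ge3r$, for every SNR and every pair of subspaces, one training-free test is optimal at every $f\in\mathcal F$. If $2r\le p<3r$ and the subspaces are orthogonal, then at every SNR no training-free test is optimal on any non-empty open set.*

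*[Proved in Appendix G]*

For example, with three or more sensors, knowledge of the generator adds nothing to the exponent for deciding between two steering vectors.

The usual way to eliminate the generator is to keep only the directions $\mathbf X_n/\|\mathbf X_n\|$. Appendix G shows that, in the reversible case, every such test is strictly suboptimal at every $f$.

### B. Deterministic signal classification

Let $\mathbf A_k=\mathbf I$ and $\mathbf a=\mathbf a_1-\mathbf a_0\neq\mathbf 0$. If no symmetry is assumed, $T$ is a translation and is not self-adjoint. By Theorem 1, no finite training ratio then suffices.

We consider three symmetry classes:

- spherical noise, $G=U(p)$, with $d=2p$;
- circular noise, $G=\{e^{i\phi}\mathbf I\}$, with $d=2$;
- centrally symmetric noise, $G=\{\pm\mathbf I\}$, with $d=1$.

The first is the problem of [1, Sec. VI-B]. The second contains all centered complex elliptical densities with unknown scatter. In each case the orbit $G\mathbf a$ is a sphere in a real subspace $V$ of dimension $d$. Let

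$$\Omega_d(t)\triangleq\Gamma(d/2)\,(2/t)^{d/2-1}J_{d/2-1}(t),$$

where $J_\nu$ is the Bessel function. This is the characteristic function of one coordinate of a uniform unit vector in $\mathbb R^d$.

**Theorem 4** (Sharp thresholds and minimax exponent)**.** *These problems are reversible, with $m=-\min_t\Omega_d(t)>0$. Let $E_d=\log\frac3{2-m}$.*

*a) For $0<E\le E_d$, a test that is optimal at every $f$ with $C(f)\le E$ exists if and only if $\alpha\ge me^{2E}$.*

*b) For $0<E\le E_d$ and every $\alpha\ge0$, $\;e^*(\alpha,E)=-\log\varrho(e^{-E})$.*

*c) For every $E>0$, $\;e^*(\alpha,E)=E$ if and only if $\alpha\ge me^{E}$.*

*[Proved in Appendix H]*

By b), the single training-free test in (8) is minimax at all levels $E\le E_d$ simultaneously. As $E\to0$ it retains the fraction $(1-m)/(1+m)$ of the omniscient exponent, and no training-free test can guarantee more. This does not conflict with classical adaptivity [4], [5], where the density stays fixed while the shift tends to zero.

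For $d\ge2$ the minimum of $\Omega_d$ is attained at the first positive zero of $J_{d/2}$ [18, Sec. 3], which exceeds $d/2$. For spherical noise this gives $m\le(p-1)!\,(2/p)^{p-1}=O(\sqrt p\,(2/e)^p)$.

TABLE I. *Low-SNR training requirement and training-free efficiency (rounded).*

| Noise class | Critical ratio $m$ | Efficiency $(1-m)/(1+m)$ |
|---|---|---|
| Centrally symmetric | 1 | 0 |
| Circular | 0.403 | 0.426 |
| Spherical, $p=2$ | 0.132 | 0.766 |
| Spherical, $p=4$ | 0.0295 | 0.943 |
| Spherical, $p=8$ | 0.00315 | 0.994 |
| Spherical, $p=10$ | 0.00119 | 0.998 |

The classification experiments in [1] use $p=10$ and $\alpha=200$. At an SNR of $-22$ dB, Gaussian noise has $C(f)\approx0.0016$. For every spherical density with no larger Chernoff information, (4) gives a critical ratio of about $0.0012$, and (8) retains more than $99.7\%$ of the exponent without training. These figures concern exponents, not error probabilities at a given $N$.

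### C. Compound-Gaussian noise

The converse results do not depend on admitting unusual densities. Let $\phi_\sigma$ be the density of $\mathcal{CN}(\mathbf 0,\sigma\mathbf I)$, and let $f=\int_0^\infty\phi_\sigma\,\nu(\sigma)d\sigma$ with an everywhere positive texture density $\nu$. The $t$- and $K$-distributions have this form.

**Proposition 4** (Perturbing the texture)**.** *Consider a reversible problem from Subsection V-A or V-B with $G=U(p)$, and let $\alpha<me^{C(f)}$. For every $\epsilon>0$ there is a texture density $\nu'$ with $|\nu'/\nu-1|\le\epsilon$ such that no test is optimal for both textures. [Proved in Appendix I]*

## VI. Conclusion

Whether the omniscient exponent can be attained in unknown invariant noise is decided by the overlap operator. If it is not self-adjoint, no finite training ratio suffices. If it is positive semidefinite, no training is needed. Otherwise the requirement is $\alpha_c(f)$.

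The results concern exponents for the model (1). They do not cover the detection problem of [1, Sec. VI-A], where the signal distribution is also unknown. The closed forms in Theorem 4 a) and b) are shown to be sharp only for $E\le E_d$, whereas Theorems 1, 3 and 4 c) hold at every SNR.

## Appendix

Throughout, $D$ denotes Kullback–Leibler divergence.

### A. Auxiliary lemmas

The first lemma is the standard change of measure.

**Lemma 1.** *Let $f,g\in\mathcal F$, and let $Q,Q'$ be probability densities for which*
$$I_0=D(Q\|f_0)+\alpha D(Q'\|f),\qquad I_1=D(Q\|g_1)+\alpha D(Q'\|g)$$
*are finite. Then every test has $e(f)\le I_0$ or $e(g)\le I_1$.*

*Proof.* Let $Q_N=Q^{\otimes N}\otimes Q'^{\otimes M}$. Suppose that under $Q_N$ the test decides $H_1$ with probability at least $1/2$ for infinitely many $N$. By the law of large numbers, the set where $f_0^{\otimes N}\otimes f^{\otimes M}\ge e^{-N(I_0+\epsilon)}Q_N$ has $Q_N$-probability tending to one. So the error probability under $(H_0,f)$ is at least $\frac14e^{-N(I_0+\epsilon)}$ infinitely often, and $e(f)\le I_0$. Otherwise the same argument gives $e(g)\le I_1$. $\square$

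For the rest of this subsection the problem is reversible. Let $\chi(s,t)=st\log(s/t)$, with value $0$ when $st=0$. This function is continuous and antisymmetric, and $|\chi(s,t)|\le s^2+t^2$. With $x=\sqrt f$, $y=\sqrt g$, $Q\propto x\tilde y$ and $Q'\propto xy$, we have

$$I_0=-\log\kappa-\Delta,\qquad I_1=-\log\kappa+\Delta, \tag{12}$$

where

$$\kappa=\langle x,Ty\rangle\langle x,y\rangle^\alpha,\qquad \Delta=\frac{\int\chi(x,\tilde y)}{\langle x,Ty\rangle}+\alpha\frac{\int\chi(x,y)}{\langle x,y\rangle}.$$

For $w\in\mathcal H$ and bounded invariant $u$, define

$$F_x(w)=q_x(w)-\alpha B(x)^2\|w\|^2,\qquad \ell_x(u)=\int\chi(x,\tilde x)\,u .$$

Direct expansion shows that

$$q_x(w+\lambda x)=q_x(w)\quad\text{for all real }\lambda. \tag{13}$$

**Lemma 2.** *Let $x=\sqrt f$ with $B(x)>0$. Let $u,v$ be bounded invariant functions such that $|\ell_x(u)|<|\ell_x(v)|$ and $F_x((u+\lambda v)x)>0$ for all $|\lambda|\le1$. For every sufficiently small $\epsilon>0$ there is $\lambda\in[-1,1]$ such that no test is optimal at both $f$ and $g\propto f\,(1+\epsilon(u+\lambda v))$.*

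*Proof.* Put $B=B(x)$, $u_\lambda=u+\lambda v$ and $h=\frac12(u_\lambda-\int fu_\lambda)$. Then $y=\sqrt g=x(1+\epsilon h+O(\epsilon^2))$, uniformly in the argument and in $\lambda$. Let $d_0=C(f)-I_0$ and $d_1=C(g)-I_1$, with $I_k$ from (12). By (13),

$$d_0+d_1=\log\Big(1+\frac{q_x(y)}{B\,B(y)}\Big)+\alpha\log\langle x,y\rangle^2=\frac{\epsilon^2F_x(hx)}{B^2}+O(\epsilon^3).$$

Since $F_x(hx)\ge\frac14F_x(u_\lambda x)$, this is positive for small $\epsilon$, uniformly in $\lambda$.

By (3), $\ell_x(1)=0$ and $\int\chi(x,\tilde x)\tilde h=-\ell_x(h)$. Consequently,

$$\int\chi(x,\tilde y)=-\epsilon\ell_x(h)-\epsilon\langle x,T(hx)\rangle+O(\epsilon^2).$$

Also $\int\chi(x,y)=O(\epsilon^2)$ and $\log(B(y)/B)=2\epsilon\langle x,T(hx)\rangle/B+O(\epsilon^2)$. Hence

$$d_0-d_1=2\Delta+\log\frac{B(y)}B=-\frac{\epsilon\,\ell_x(u_\lambda)}B+O(\epsilon^2).$$

This is continuous in $\lambda$ and has opposite signs at $\lambda=\pm1$. At a zero, $d_0=d_1>0$, and Lemma 1 applies. $\square$

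### B. Proof of Proposition 1

By (13),

$$q_x(y)=q_x(y-\langle x,y\rangle x)\le\gamma(x)(1-\langle x,y\rangle^2).$$

Since $q_x(y)=q_y(x)$, this proves (5).

The inequality $q_x(w)\ge-B(x)\langle w,Tw\rangle$ gives $\gamma(x)\ge mB(x)$. For the upper bound, (13) allows us to take $w$ to be a unit vector orthogonal to $x$. Then $-q_x(w)$ is the determinant of the compression of $T$ to the span of $x$ and $w$. Both eigenvalues of that compression lie in $[-m,1]$, so $q_x(w)\le m$.

The functions $B$ and $\gamma$ are continuous because $T$ is bounded. They do not vanish together. Indeed, $B(x)=0$ gives $\gamma(x)=\|Tx\|^2$, and $Tx\ne0$ because $\langle 1_S,Tx\rangle>0$ for a large centered ball $S$. Thus $\alpha_c$ is well defined and continuous. It also follows that $B>0$ on $\mathcal A$ when $m=0$. $\square$

### C. Proof of Proposition 2

We use the following fact [14, Ch. 16]. Let $\mathcal P_l,\mathcal Q_l$, $l=1,\dots,n$, be convex sets of densities, and let $r_l$ be the supremum of $\int\sqrt{PQ}$ over $\mathcal P_l\times\mathcal Q_l$. For every $\lambda>0$ there is a decision rule whose error is at most $\lambda\prod r_l$ under every product from the $\mathcal P_l$, and at most $\lambda^{-1}\prod r_l$ under every product from the $\mathcal Q_l$.

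To see this, note that the rules $0\le\varphi\le1$ form a weak-* compact convex set. With $P,Q$ ranging over finite mixtures of the products, the minimax theorem gives

$$\min_\varphi\sup_{P,Q}\int\big[\lambda^{-1}P\varphi+\lambda Q(1-\varphi)\big]=\sup_{P,Q}\int\min(\lambda^{-1}P,\lambda Q)\le\sup_{P,Q}\int\sqrt{PQ}.$$

The successive conditional densities of $P$ and $Q$ lie in $\mathcal P_l$ and $\mathcal Q_l$. Integrating out one variable at a time bounds the last term by $\prod r_l$.

Now enumerate the convex sets $\mathcal B_i=\{f\in\mathcal F:\|f-g^{(i)}\|_1\le\eta_i^2\}$ on which $\Phi(\sqrt f)$ is bounded, with centers in a countable dense set and $\eta_i>0$ rational. The square roots of two members of $\mathcal B_i$ are at distance at most $2\eta_i$. Put

$$b_i=(1+2\eta_i/c)^{2\alpha}\sup_{f\in\mathcal B_i}\Phi(\sqrt f).$$

For $x^2,x'^2\in\mathcal B_i$ and $y^2,y'^2\in\mathcal B_j$,

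$$\langle x',y'\rangle\le\langle x,y\rangle+2\eta_i+2\eta_j\le\max\{\langle x,y\rangle,c\}(1+2\eta_i/c)(1+2\eta_j/c).$$

So (6) and $M\ge\alpha N$ give $\langle x,Ty\rangle^N\langle x',y'\rangle^M\le(b_ib_j)^{N/2}$. Taking $\lambda=(b_i/b_j)^{N/2}$ above yields a rule $\varphi_{ij}$ with error at most $b_i^N$ under $H_0$ with noise in $\mathcal B_i$, and at most $b_j^N$ under $H_1$ with noise in $\mathcal B_j$.

Decide $H_0$ if and only if there is an $i\le N$ such that $\varphi_{ij}$ decides $H_0$ for every $j\le N$. If $f\in\mathcal B_l$ and $N\ge l$, an error under $H_0$ requires some $\varphi_{lj}$ to err, and an error under $H_1$ requires some $\varphi_{il}$ to err. Hence $P_e\le Nb_l^N$. By continuity of $\Phi$, the set $\mathcal B_l\ni f$ can be chosen with $b_l$ arbitrarily close to $\Phi(\sqrt f)$. $\square$

### D. Proof of Theorem 1

*Part a).* For $\alpha>0$ let $\Phi=\max\{B,\sqrt{\gamma/\alpha}\}$. With $t=1-\langle x,y\rangle^2$, inequality (5) gives

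$$\langle x,Ty\rangle^2\le(1+\alpha t)\,\Phi(x)\Phi(y).$$

Since $(1+\alpha t)(1-t)^\alpha\le1$ and $(1+\alpha)4^{-\alpha}\le1$, this penalty is admissible with $c=1/2$. So is the larger penalty $\Phi_\alpha$ in (10). Moreover $\Phi=B$ wherever $\alpha_c\le\alpha$, and Proposition 2 applies.

For $\alpha=0$ the claim is empty unless $m=0$. In that case $\Phi=B$ is admissible by (5).

*Part b).* Let $O_r$ be the open $r$-neighborhood of the orbit $Gz_*$ in (2). It is invariant, and $|O_r|\to0$ as $r\to0$. For small $r$,

$$\|z-z_*\|<r\ \Longrightarrow\ z\in O_r\ \text{ and }\ \theta^{-1}z\notin O_r. \tag{14}$$

In particular, the uniform density on $O_r$ has $f_0\ne f_1$. By mixing, $\mathcal U$ contains an everywhere positive $f$ with $f_0\neq f_1$.

**Step 1: a first-order condition.** Take any such $f$. The function $\psi(t)=\log\int f_0^tf_1^{1-t}$ is continuous on $[0,1]$, vanishes at the endpoints, and has $\psi''>0$ inside. Let $s\in(0,1)$ be its minimizer. Put $Q_t=f_0^tf_1^{1-t}e^{-\psi(t)}$, and let $\mathrm E$ denote expectation under $Q_s$. We claim that

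$$\mathrm E\,u=\mathrm E\,\tilde u\quad\text{for every bounded invariant }u. \tag{15}$$

We have $D(Q_t\|f_0)=-(1-t)\psi'(t)-\psi(t)$, which is strictly decreasing in $t$. Also $D(Q_s\|f_0)=D(Q_s\|f_1)=C(f)$. For the density $g=fe^{\epsilon u}/Z_\epsilon$, we have $D(f\|g)=O(\epsilon^2)$ and

$$D(Q_s\|g_1)=C(f)+\log Z_\epsilon-\epsilon\,\mathrm E\tilde u,$$

$$C(g)\ge-\log\int g_0^sg_1^{1-s}=C(f)+\log Z_\epsilon-\epsilon\,\mathrm E[su+(1-s)\tilde u]+O(\epsilon^2).$$

Therefore

$$C(g)-D(Q_s\|g_1)-\alpha D(f\|g)\ge\epsilon s\,\mathrm E[\tilde u-u]+O(\epsilon^2).$$

If (15) fails, a small $\epsilon$ of the right sign makes the left side positive, with $g\in\mathcal U$. It stays positive when $Q_s$ is replaced by $Q_t$ with $t$ slightly larger than $s$, and then also $D(Q_t\|f_0)<C(f)$. Lemma 1 with $(Q,Q')=(Q_t,f)$ contradicts optimality on $\mathcal U$. This proves (15).

**Step 2: reversibility.** For small $\epsilon$, Step 1 applies also to $g=fe^{\epsilon u}/Z_\epsilon$. Its minimizer $s_\epsilon$ is differentiable in $\epsilon$, by the implicit function theorem. Let $\mathcal L=\log(f_0/f_1)$. For every bounded invariant $v$, condition (15) for $g$ reads

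$$\int(v-\tilde v)\,f_1\exp\{s_\epsilon\mathcal L+\epsilon(s_\epsilon u+(1-s_\epsilon)\tilde u)\}=0.$$

We may differentiate at $\epsilon=0$, because $\mathcal L$ has exponential moments near zero under $Q_s$. Restrict $v$ to the subspace $\mathcal N=\{v:\mathrm E[(v-\tilde v)\mathcal L]=0\}$, which has codimension at most one. The term containing the derivative of $s_\epsilon$ then vanishes. Using (15) for $uv$, we obtain

$$\mathrm E[v\tilde u-u\tilde v]+(2s-1)\,\mathrm E[(u-\tilde u)(v-\tilde v)]=0,\qquad v\in\mathcal N. \tag{16}$$

Some non-zero linear combination $v$ of $1_{O_r}$ and $1_{O_{r/2}}$ lies in $\mathcal N$. By (14), $v\neq\tilde v$ on a set of positive measure. Taking $u=v$ in (16) gives $s=1/2$.

The antisymmetric form $\mathrm E[v\tilde u-u\tilde v]$ now vanishes whenever $v\in\mathcal N$. As $\mathcal N$ has codimension at most one, the form vanishes identically. With $x=\sqrt f$, this says $\langle vx,T(ux)\rangle=\langle ux,T(vx)\rangle$. The functions $ux$ are dense in $\mathcal H$, so $T=T^*$.

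**Step 3: the critical ratio.** Suppose that $\alpha_c(f)>\alpha$ for some $f\in\mathcal U$. Convolving with a narrow spherical Gaussian and using Proposition 1, we may assume that $x=\sqrt f$ is continuous, bounded and positive. There is a bounded, compactly supported $w\in\mathcal H$ with $F_x(w)>0$. Choose $\eta>0$ such that

$$x'\in\mathcal A,\ \ \|x'-x\|\le\eta,\ \ \|w'-w\|\le2\eta\quad\Longrightarrow\quad x'^2\in\mathcal U,\ \ F_{x'}(w')>0.$$

To meet the condition on $\ell$ in Lemma 2, we lower the density on a small set. For $O=O_r$ and $0<\delta\le1$, let $x_\delta\in\mathcal A$ be proportional to $x\,(1_{O^c}+\delta1_O)$. Fix $r$ so small that (14) holds, $\|w1_O\|\le\eta$, and $\|x_\delta-x\|\le\eta$ for all $\delta$. Define the bounded invariant functions

$$u=w1_{O^c}/x_\delta,\qquad v=\eta|O|^{-1/2}1_O/x_\delta .$$

Then $F_{x_\delta}((u+\lambda v)x_\delta)>0$ for $|\lambda|\le1$. Furthermore,

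$$\ell_{x_\delta}(u)=\int_{O^c}w\,\tilde x_\delta\log\frac{x_\delta}{\tilde x_\delta},\qquad \ell_{x_\delta}(v)=\frac{\eta}{|O|^{1/2}}\int_O\tilde x_\delta\log\frac{x_\delta}{\tilde x_\delta}.$$

As $\delta\to0$, the first integral stays bounded, because $x_\delta$ is bounded away from zero on $\operatorname{supp}w\setminus O$. The second tends to $-\infty$: its integrand is bounded above, and tends to $-\infty$ uniformly on the ball in (14). For small $\delta$, Lemma 2 therefore contradicts optimality on $\mathcal U$. $\square$

### E. Proof of Theorem 2

On $[-m,1]$ we have $|\lambda|\le(2m+(1-m)\lambda)/(1+m)$, by convexity and equality at the endpoints. Hence

$$\langle x,Ty\rangle^2\le\langle x,|T|x\rangle\langle y,|T|y\rangle\le\Phi_0(x)\Phi_0(y).$$

So $\Phi_0$ is admissible for $\alpha=0$, which proves (8).

Next let $B(x),B(y)\le b$ and $t=1-\langle x,y\rangle$. Put $g=(x+y)/2$ and $h=(x-y)/2$, so that $\|g\|^2=1-t/2$ and $\|h\|^2=t/2$. Then

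$$\langle x,Ty\rangle=\tfrac12\big(B(x)+B(y)\big)-2\langle h,Th\rangle\le b+mt,$$

$$\langle x,Ty\rangle=\langle g,Tg\rangle-\langle h,Th\rangle\le1-(1-m)t/2.$$

The two bounds agree at $t=t_b$, and the second is non-increasing in $t$. Thus

$$\langle x,Ty\rangle\langle x,y\rangle^\alpha\le\max_{0\le t\le1}\ \min\{b+mt,\ 1-(1-m)t/2\}\,(1-t)^\alpha=\varrho(b). \tag{17}$$

This representation shows that $\varrho$ is continuous and non-decreasing, with $\varrho(b)\ge b$.

Fix $b=e^{-E}$ and set $\Phi(x)=\varrho(\max\{B(x),b\})^2/\varrho(b)$. For arbitrary $x,y$, we have $\sqrt{\Phi(x)\Phi(y)}\ge\varrho(b')$, where $b'=\max\{B(x),B(y),b\}$. By (17), $\Phi$ is admissible, with $c=b^{1/\alpha}$ when $\alpha>0$. Finally, $\Phi(\sqrt f)=\varrho(b)$ whenever $C(f)\ge E$. $\square$

### F. Proof of Proposition 3

For a step function $x$, let $\mathcal L_k(x)$ be the likelihood of the modified test and training samples under $H_k$ with noise density $x^2$. Then $\Lambda_k=\max_x\mathcal L_k(x)/\Phi(x)^N$. Choose one maximizer for each vector of counts. This gives a set $\mathcal X$ of at most $(N+M+1)^L$ functions. By (6),

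$$\int_{\mathbb B_R^{N+M}}\sqrt{\Lambda_0\Lambda_1}\le\sum_{x,y\in\mathcal X}\frac{\langle x,Ty\rangle^N\langle x,y\rangle^M}{(\Phi(x)\Phi(y))^{N/2}}\le|\mathcal X|^2.$$

Let $\epsilon_N=\max_k\int_{\|z\|>R}f_k$. Let $\bar f$ equal $\sup_{S_j}f+\epsilon_N/|\mathbb B_R|$ on each $S_j$, and zero elsewhere. Write $\bar f=K\bar x^2$ with $\bar x\in\mathcal A$. Under $H_k$, the modified data have density at most

$$K^{N+M}\mathcal L_k(\bar x)\le K^{N+M}\Phi(\bar x)^N\Lambda_k.$$

An error under $H_k$ implies $\Lambda_k\le\sqrt{\Lambda_0\Lambda_1}$. Therefore

$$P_e(N,f)\le(N+M+1)^{2L}K^{N+M}\Phi(\bar x)^N.$$

The shells fill a ball of radius $O(R)$, so $\max_j|S_j|\to0$. Monotonicity of $f$ gives $\|\bar f-f\|_1\le\|f\|_\infty\max_j|S_j|+O(\epsilon_N)\to0$. Hence $K\to1$ and $\Phi(\bar x)\to\Phi(\sqrt f)$, while $L\log N=o(N)$. $\square$

### G. Proof of Theorem 3

Here $\theta=\boldsymbol\Sigma_0^{-1/2}\boldsymbol\Sigma_1^{1/2}$. The matrix $\theta\theta^H$ is similar to $\boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma_1$. Denote its eigenvalues by $e^{t_1},\dots,e^{t_p}$, so that $J=e^{\sum t_j}$. Let $\mathbf U$ be uniform on the unit sphere, and let $Y=\|\theta^{-1}\mathbf U\|^2$.

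Write a radial function as $x(z)=\|z\|^{-p}x^\circ(\log\|z\|^2)$. Up to a constant, $x\mapsto x^\circ$ is an isometry of $\mathcal H$ onto $L^2(\mathbb R)$, and

$$(Tx)^\circ(s)=J^{-1/2}\,\mathrm E\big[Y^{-p/2}x^\circ(s+\log Y)\big].$$

Thus $T$ is a convolution with Fourier multiplier $\omega(\xi)=J^{-1/2}\mathrm E\,Y^{-p/2+i\xi}$.

Let $\mathbf Z\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and $v>0$. Computing $\mathrm E\exp(-v\|\theta^{-1}\mathbf Z\|^2)$ in polar and in Cartesian coordinates gives

$$\mathrm E(1+vY)^{-p}=\prod_j(1+ve^{-t_j})^{-1}.$$

Multiply by $v^{\zeta-1}$, where $0<\operatorname{Re}\zeta<p$, integrate over $v$, and substitute $v=e^s$. This gives a form of Carlson's integral for Dirichlet averages [19]:

$$J^{-1/2}\,\mathrm E\,Y^{-\zeta}=\frac{\Gamma(p)}{\Gamma(\zeta)\Gamma(p-\zeta)}\int e^{(\zeta-p/2)s}h(s)\,ds,\qquad h(s)=\prod_{j=1}^p\frac1{2\cosh\frac{s-t_j}2}. \tag{18}$$

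In particular, $\omega(\xi)$ is the Fourier transform $\hat h(\xi)$ times the positive factor $\Gamma(p)/|\Gamma(p/2+i\xi)|^2$.

*Part a).* $T=T^*$ holds if and only if $\hat h$ is real, that is, if and only if $h$ is even. Comparing the poles $t_j+i\pi$ shows that this is equivalent to symmetry of the multiset $\{t_j\}$ about zero.

*Part b).* Integrate $e^{i\xi s}h(s)$ around the strip $0\le\operatorname{Im}s\le2\pi$. For even $h$ and $\xi>0$ this gives

$$\hat h(\xi)=\frac{2\pi\,i^{1-p}}{e^{\pi\xi}-(-1)^pe^{-\pi\xi}}\sum_{t}\operatorname*{Res}_{s=t}\frac{e^{i\xi s}}{\prod_j2\sinh\frac{s-t_j}2}, \tag{19}$$

where $t$ runs over the distinct $t_j$. For the multisets $\{0\}$ and $\{t,0,-t\}$ with $t>0$, formula (19) gives, respectively,

$$\frac{\pi}{\cosh\pi\xi}\qquad\text{and}\qquad\frac{\pi}{4\cosh(\pi\xi)\sinh^2(t/2)}\Big(1-\frac{\cos\xi t}{\cosh(t/2)}\Big).$$

Both are positive and integrable. If $n_1\ge p/3$, there are at least as many zeros among the $t_j$ as there are non-zero pairs $\pm t$. The multiset then splits into triples $\{t,0,-t\}$ and singletons $\{0\}$. So $\hat h$ is a convolution of positive functions, and $T\succeq0$.

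Conversely, suppose that the largest multiplicity $n$ among the $t_j$ exceeds $n_1$. The residue at a point $t$ of multiplicity $l$ is $e^{i\xi t}$ times a polynomial in $\xi$ of degree exactly $l-1$. By (19),

$$e^{\pi\xi}\xi^{1-n}\hat h(\xi)=P(\xi)+O(1/\xi)\qquad(\xi\to\infty),$$

where $P$ is a non-zero finite sum of exponentials $e^{i\xi t}$ with $t\neq0$. It is real because $\hat h$ is real. It is bounded, with mean zero and positive mean square, so $\liminf_{\xi\to\infty}P(\xi)<0$. Hence $\omega$ takes negative values, and $T\not\succeq0$.

*Part c).* The unitary reflection that exchanges corresponding principal vectors of the two subspaces exchanges $\mathbf P_0$ and $\mathbf P_1$. So $\boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma_1$ is similar to its inverse, and the problem is reversible.

Since $\boldsymbol\Sigma_1-\boldsymbol\Sigma_0$ has rank at most $2r$, we have $n_1\ge p-2r$. This is at least $p/3$ when $p\ge3r$. For orthogonal subspaces, $n_1=p-2r$, and the eigenvalue $1+\rho$ has multiplicity $r$. Both claims now follow from b) and Corollary 1. $\square$

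*Tests based on directions.* In the reversible case, the direction of a sample is uniform under $H_0$ and has relative density $Y^{-p}$ under $H_1$. By (18), $\mathrm E\,Y^{-\zeta}$ is symmetric about $\zeta=p/2$. So the Chernoff information of the directions is $-\log\omega(0)$. Since $Y$ is not constant, $|\omega(\xi)|<\omega(0)$ almost everywhere. Hence $C(f)>-\log\omega(0)$ for every $f$.

### H. Proof of Theorem 4

The operator $T$ averages translations over the sphere $G\mathbf a$. It is therefore the real Fourier multiplier $\Omega_d(\|\mathbf a\|\|\xi_V\|)$, where $\xi_V$ is the projection of $\xi$ onto $V$. This gives reversibility and the value of $m$.

Sufficiency in a) follows from Theorem 1 and (4). The lower bounds in b) and c) follow from Theorem 2, because $\varrho(b)=b$ when $\alpha\ge m/b$. It remains to construct least favorable densities. We construct radial densities on $V$ and multiply them by a fixed spherical Gaussian density on $V^\perp$, which affects none of the quantities below.

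Choose $\xi_*>0$ with $\Omega_d(\xi_*\|\mathbf a\|)=-m$. Let $0<b<1$ and

$$0\le t\le\min\Big\{t_b,\ \frac{2b}{2-m}\Big\}. \tag{20}$$

Put $\beta=b+(1+m)t/2$. Condition (20) says that $\beta\le1$ and $0\le t\le2\beta/3$. Hence the functions

$$\psi_\pm(\phi)=\sqrt{\beta-t/2}\pm\sqrt t\cos\phi$$

are non-negative. Let $S=\{z\in V:R\le\|z\|\le2R\}$, and let $x_\circ^2$ be the uniform density on $\{z\in V:\|z\|<\|\mathbf a\|/2\}$. Define unit vectors

$$x_\pm(z)\propto|S|^{-1/2}1_S(z)\,\psi_\pm(\xi_*\|z\|)+\sqrt{1-\beta}\;x_\circ(z).$$

Let $z$ be uniform on $S$, and let $R\to\infty$. Then $z-\mathbf a\in S$ with probability tending to one. Modulo $2\pi$, the pair $(\xi_*\|z\|,\xi_*\|z-\mathbf a\|)$ converges in law to $(\Theta,\Theta-\zeta)$. Here $\Theta$ is uniform, and $\zeta$ is independent of it and distributed as $\xi_*\|\mathbf a\|$ times a coordinate of a uniform unit vector. Thus $\mathrm E\cos\zeta=-m$. Also $x_\circ\tilde x_\circ=0$. It follows that the normalizing constants tend to one and

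$$B(x_\pm)\to b,\qquad\langle x_+,Tx_-\rangle\to b+mt,\qquad\langle x_+,x_-\rangle\to1-t. \tag{21}$$

Moreover, $\int\chi(x_+,\tilde x_-)\to\mathrm E\,\chi(\psi_+(\Theta),\psi_-(\Theta-\zeta))$. This limit is zero, since the substitution $\Theta\mapsto\pi+\zeta-\Theta$ exchanges the two arguments. Likewise $\int\chi(x_+,x_-)\to0$. So for the pair $x_+,x_-$, both quantities in (12) converge to

$$-\log\big[(b+mt)(1-t)^\alpha\big]. \tag{22}$$

If $b<e^{-E}$, both densities have Chernoff information greater than $E$ for large $R$. By Lemma 1, (22) is then an upper bound on $e^*(\alpha,E)$. By continuity this remains true for $b=e^{-E}$ and every $t$ in (20).

*Part b).* If $E\le E_d$, then $b=e^{-E}\ge(2-m)/3$, so $t_b\le2/3\le2b/(2-m)$. Thus (20) covers the whole range in (7).

*Part c).* The choice $t=0$ gives $e^*\le E$. If $\alpha<me^E$, a small $t>0$ gives $e^*<E$.

*Part a).* Take $e^{-E}<b<1$ and $t=t_b$, which (20) allows. Then $2b+mt=2-t$. By (5) and (21),

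$$\liminf_{R\to\infty}\gamma(x_+)\ge\frac{(b+mt)^2-b^2}{t(2-t)}=m.$$

So the open set $\{f:C(f)<E\}$ contains densities with $\alpha_c$ arbitrarily close to $m/b^2$. Letting $b\downarrow e^{-E}$ and applying Theorem 1 b) gives $\alpha\ge me^{2E}$. $\square$

### I. Proof of Proposition 4

Let $x=\sqrt f$. For bounded $b:(0,\infty)\to\mathbb R$, define the bounded radial function

$$u_b=\frac1f\int b(\sigma)\phi_\sigma\,\nu(\sigma)\,d\sigma.$$

The density proportional to $f(1+\epsilon u_b)$ has texture proportional to $\nu(1+\epsilon b)$. It therefore suffices to satisfy Lemma 2 with functions of this form.

The functions $u_bx$ are dense in $\mathcal H$. Indeed, let $w$ be orthogonal to all of them. Since $\iint|w|x^{-1}\phi_\sigma\nu=\langle|w|,x\rangle<\infty$, Fubini's theorem gives $\int(w/x)\phi_\sigma=0$ for almost every $\sigma$. Uniqueness of the Laplace transform in the variable $\|z\|^2$ gives $w=0$.

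In both examples $T$ is a continuous Fourier multiplier, and $\alpha B(x)<m$ by assumption. So $T+\alpha B(x)I$ is negative definite on some two-dimensional subspace. By density, we may take this subspace to consist of functions $u_bx$. It contains a non-zero element $ux$ with $\ell_x(u)=0$, and

$$F_x(ux)\ge-B(x)\,\langle ux,(T+\alpha B(x)I)\,ux\rangle>0.$$

Finally, let $v=\eta u_b$ with $b=1_{(0,1]}$ and $\eta>0$. Both $x$ and $v$ are strictly decreasing in $\|z\|$. For $v$, this holds because $e^{\|z\|^2}\phi_\sigma(z)$ is decreasing for $\sigma<1$ and increasing for $\sigma>1$. By (2) and (3),

$$2\ell_x(v)=\int\chi(x,\tilde x)(v-\tilde v)>0.$$

For small $\eta$, all conditions of Lemma 2 hold. $\square$
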